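# Feedback Synthesis by Linear Programming in Deterministic Long Run Average Problems of Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programs usually associated with deterministic long run average optimal control bound the optimal value from below, and the feedbacks extracted from them can fail in closed loop. We introduce finite-dimensional linear programs that bound the value from above. Each feasible point explicitly defines a smooth time-invariant relaxed feedback. From almost every initial state in a prescribed compact set, this feedback respects the state constraints and meets the bound, up to a term proportional to the grid size. We identify the limit of the bounds for arbitrary Lipschitz dynamics. It is the optimal value if the constraint set is forward invariant and the limit value does not depend on the initial state. It is the best value of periodic regimes in an open set if the system is controllable in that set. In the latter case, for smooth bracket generating systems of dimension at least three, every limit occupational measure supported in the set is reproduced to any accuracy by almost all trajectories of a smooth relaxed feedback. "Almost every" cannot be replaced by "every."

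**Key words.** long run average optimal control, periodic optimization, occupational measures, linear programming, feedback, density functions

**AMS subject classifications.** 49N35, 49N20, 90C05, 93B52

## 1. Introduction

A deterministic long run average problem of optimal control can be restated as a linear programming problem (LPP) over occupational measures [7]. Finlay, Gaitsgory, and Lebedev [5] developed the duality theory of this LPP and proposed a feedback built from approximate dual solutions. Under regularity conditions, they proved that it converges to the optimal control *on the optimal periodic orbit*. Its behavior in closed loop was left to numerical verification. Gaitsgory and Manic [6] later proved convergence of the closed-loop trajectory over one period. Their result starts on the optimal orbit and assumes that the approximate feedbacks are uniformly Lipschitz near it.

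In this paper we ask whether linear programming can deliver a smooth feedback that is near optimal on the infinite horizon when the initial state is not chosen by the designer. There is a topological obstacle. A continuous closed-loop system on a compact convex invariant set has an equilibrium. Hence no estimate valid for all initial states can improve on the best steady state, although such an improvement is the purpose of periodic optimization.

We show that the answer is affirmative once a Lebesgue null set of initial states is discarded. The dynamics are assumed to be Lipschitz in the state, and the cost to be continuous. The main results are as follows.

1. Any feasible point of an explicit finite LPP gives a smooth feedback that satisfies the state constraints and a long run cost bound for almost all initial states in a given compact set (Theorem 4.1).
2. The best such bounds converge, as the grid is refined, to a quantity described in terms of trajectories (Theorem 5.1). For a forward invariant constraint set, it equals the optimal value exactly when the limit value is independent of the initial state. For a system controllable in an open set $O$, it is the infimum over periodic regimes in $O$ (Proposition 5.2). Rates are given in the controllable case, for a Lipschitz cost and an optimal measure supported in $O$ (Theorem 5.3).
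3. For a system controllable in $O$, a near optimal smooth feedback exists on all of $O$ (Theorem 6.1). If the system is also smooth, bracket generating, and of dimension at least three, then every feasible measure of the LPP of [5] that is supported in $O$ can be approximately realized in closed loop (Theorem 6.3).

Our feedbacks are relaxed. In items 1 and 2 and in Theorem 6.1 they can be taken ordinary if the control set is convex, the dynamics are affine in the control, and the cost is convex in the control. These near optimality results require no optimal periodic orbit, no stabilizability, and no regularity of a value function.

Several ideas come from earlier work. Almost everywhere estimates by densities, and the convexity of feedback design in terms of densities, are due to Rantzer and his coauthors [14], [15], [12]. Related LPPs for optimal stabilization appear in [13]. The volume argument of section 3 is akin to those of [17] and [20]. Our grid scheme resembles symbolic models for average costs [18], its exponential weights are those of multiplicative Markov decision chains [16], and its feedback can be viewed as a smoothed patchy feedback [1].

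The closest synthesis theorem that we know is that of Korda, Henrion, and Jones [9]. It concerns discounted costs, gives $L^1$ convergence, and assumes that near optimal Lipschitz feedbacks with smooth densities exist. In [11], smooth feedbacks are shown to be near optimal in $L^p$ on growing finite horizons, under regularity assumptions on the value function. For long run averages, the design problem in terms of auxiliary functions is nonconvex and has been treated by small-feedback expansions [8]. The difficulty that unstable equilibria cause for such bounds is discussed in [4].

Section 2 contains preliminaries, and section 3 the closed-loop estimate. The finite LPP is introduced in section 4, and its convergence is studied in section 5. Section 6 deals with feedbacks on the whole domain and with realization of measures. Section 7 gives two examples, one of which shows that the feedback of [5] can fail from almost every initial state. Longer proofs are collected in sections 8 and 9.

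## 2. Preliminaries

Consider the system
$$\dot y=f(u,y),\qquad u\in U,\quad y\in\mathbb R^m, \tag{2.1}$$
where $U$ is a compact metric space and $f$ is continuous and Lipschitz in $y$ with constant $L>0$. Let $g(u,y)$ be a continuous cost and $Y$ a compact constraint set. Denote by $Y_1$ the closed unit neighborhood of $Y$. Let $M\ge1$ bound $|f|$ and $|g|$ on $U\times Y_1$, and let $\omega$ be the modulus of continuity of $g$ in $y$ on that set.

For $\nu\in\mathcal P(U)$ put $\bar q(\nu,y)=\int q(u,y)\,\nu(du)$. A *pair* is a measurable relaxed control $\nu(\cdot)$ together with a *trajectory*, that is, a solution of $\dot y=\bar f(\nu(t),y)$. We use the standard compactness and approximation properties of relaxed controls [19]. The occupational measure $\gamma^S$ of a pair in $Y$ is defined by
$$\int q\,d\gamma^S=\frac1S\int_0^S\bar q(\nu(t),y(t))\,dt,\qquad q\in C(U\times Y).$$
We write $\operatorname{dist}$ also for a metric of weak convergence of measures. Let
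$$W=\Big\{\gamma\in\mathcal P(U\times Y):\int\nabla\phi^Tf\,d\gamma=0\ \ \forall\phi\in C^1\Big\},\qquad G_*=\min_{\gamma\in W}\int g\,d\gamma ,$$
and assume $W\ne\emptyset$. If a pair stays in $Y$, all limit points of $\gamma^S$ as $S\to\infty$ belong to $W$. Thus no such pair has a long run average cost below $G_*$.

**Theorem 2.1** ([5, Theorems 3.3, 4.1, and 5.6]). (i) *Every extreme point of $W$ is the limit of the occupational measures of a pair in $Y$. In particular, some pair in $Y$ has long run average cost $G_*$.*

(ii) *$G_*=\sup_{\psi\in C^1}\min_{U\times Y}(g+\nabla\psi^Tf)$. The suprema $\mu_N$ over the span of the first $N$ monomials increase to $G_*$.*

We treat two cases together, using an ambient set $X$ and a set $O\subset Y$ that is open in $X$.

*Case I.* $Y$ is forward invariant for (2.1), and $X=O=Y$.

*Case II.* $X=\mathbb R^m$, and $O$ is a nonempty open subset of $\mathbb R^m$ contained in $Y$.

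Let $W(O)$ consist of the measures in $W$ whose support lies in $U\times O$, and put $G_O=\inf_{W(O)}\int g\,d\gamma$. In Case I, let $G(S,y_0)$ be the least average cost on $[0,S]$ of a pair starting at $y_0$. The following assumptions are used only where stated.

**Assumption 1.** Case I holds, and $G(S,y_0)\to G_*$ as $S\to\infty$ for every $y_0\in Y$.

**Assumption 2.** Case II holds, and any point of $O$ can be steered to any other by a trajectory in $O$.

A *smooth feedback* on an open set $D$ is a map
$$\nu(y)=\sum_l\nu_l(y)\delta_{u_l},\qquad \nu_l\in C^\infty(D),\quad \nu_l\ge0,\quad \sum_l\nu_l=1.$$
The sum is finite or countable, and the $C^k$ norms of the $\nu_l$ on each compact subset of $D$ are summable for every $k$. The closed-loop field $b(y)=\bar f(\nu(y),y)$ is then locally Lipschitz.

Suppose that $U\subset\mathbb R^n$ is convex, $f$ is affine in $u$, and $g$ is convex in $u$. Then the ordinary $C^\infty$ feedback $u(y)=\sum_l\nu_l(y)u_l$ has the same trajectories and no greater cost.

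"Almost every" always refers to Lebesgue measure in $\mathbb R^m$.

## 3. Density inequality and closed-loop estimate

Let $\mu\in\mathbb R$ and $\varepsilon>0$. Consider a finite or countable family of controls $u_l\in U$ and nonnegative functions $\rho_l\in C^\infty(\mathbb R^m)$ vanishing outside $Y_1$, with $\sum_l\|\rho_l\|_{C^k}<\infty$ for every $k$. Put $\rho=\sum_l\rho_l$ and $D=\{\rho>0\}$. We call the family a *$(\mu,\varepsilon)$-density* if $D\cap X\subset O$ and
$$\sum_l\Big[(g(u_l,y)-\mu)\rho_l(y)-\varepsilon\nabla\rho_l(y)^Tf(u_l,y)\Big]\le0\qquad\forall y\in X. \tag{3.1}$$
This inequality is linear in the $\rho_l$. The associated smooth feedback on $D$ is
$$\nu(y)=\sum_l\frac{\rho_l(y)}{\rho(y)}\,\delta_{u_l}. \tag{3.2}$$

**Theorem 3.1.** *Given a $(\mu,\varepsilon)$-density, for almost every $y_0\in D\cap X$ the closed-loop trajectory of (3.2) exists for all $t\ge0$, stays in $D\cap X\subset O$, and satisfies*
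$$\limsup_{S\to\infty}\frac1S\int_0^S\bar g(\nu(y(t)),y(t))\,dt\le\mu+mL\varepsilon. \tag{3.3}$$
*Moreover, for $a,S>0$, the initial states in $D\cap X$ whose average cost on $[0,S]$ exceeds $\mu+mL\varepsilon+a$ form a set of $\rho\,dy$-measure at most $e^{-aS/\varepsilon}\int\rho\,dy$.*

*Proof.* The proof is in section 8. ∎

**Remark 3.2.** For smooth $f$ and $\psi=-\varepsilon\log\rho$, inequality (3.1) gives
$$\bar g+\nabla\psi^Tb-\varepsilon\operatorname{div}b\le\mu+mL\varepsilon\quad\text{on }D\cap X.$$
Without the divergence term, this would be the reverse of the dual inequality in Theorem 2.1(ii). That term permits costly equilibria, provided that they expand volume.

## 4. Δ-approximating problem and its feedback

Fix a nonempty compact set $K\subset O$ of initial states. Put
$$R=1+L(M+1),\qquad 0<\tau\le\min\{1/R,\ 1/(M+2)\},\qquad\Delta=\tau^2 .$$
Choose finitely many *nodes* $y_k\in Y$, at mutual distances at least $\Delta$, such that every point of $Y$ is within $\Delta$ of a node. Choose finitely many controls $u_l$ such that every $u\in U$ has an index $l$ with
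$$|f(u,y)-f(u_l,y)|+|g(u,y)-g(u_l,y)|\le\tau\qquad\forall y\in Y.$$
A node $k$ is *inner* if all points of $X$ within $(M+2)\tau$ of $y_k$ belong to $O$. Define
$$f_{lk}=f(u_l,y_k),\qquad g_{lk}=g(u_l,y_k)+\omega((M+2)\tau),$$
$$J(l,k)=\{j:\ |y_j-y_k-\tau f_{lk}|\le(2R+1)\Delta\}.$$
By comparison of volumes, $J(l,k)$ has at most $n_0=(4R+3)^m$ elements. Let $s_j=1$ if $\operatorname{dist}(y_j,K)\le\Delta$, and $s_j=0$ otherwise.

For a given $\mu$, the *Δ-LPP* is to find numbers $\gamma_{lk}\ge0$, equal to zero unless $k$ is inner, such that for every node $j$
$$\sum_l\gamma_{lj}\ \ge\ s_j+\sum_{(l,k):\,j\in J(l,k)}e^{(g_{lk}-\mu)/\tau}\,\gamma_{lk}. \tag{4.1}$$
Feasibility is preserved when $\mu$ increases. Let $G_\Delta(K)$ be the infimum of the $\mu$ for which (4.1) is feasible, with $\inf\emptyset=\infty$.

To pass from the grid to a feedback, fix a smooth, radial, radially nonincreasing function $\beta\ge0$ with $\beta(w)=1$ for $|w|\le1$ and $\beta(w)=0$ for $|w|\ge2$. Put $r(t)=\Delta+(R-1)\tau t$, so that $r(\tau)=R\Delta\le\tau$. For $\lambda\in\mathbb R$ define
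$$\beta_k(y)=\beta\Big(\frac{y-y_k}{\Delta}\Big),\qquad \sigma^\lambda_{lk}(y)=\int_0^\tau e^{\lambda t}\,\beta\Big(\frac{y-y_k-tf_{lk}}{r(t)}\Big)dt .$$

**Theorem 4.1.** *Let $\{\gamma_{lk}\}$ be any solution of (4.1). Then the functions*
$$\rho_l=\sum_k\gamma_{lk}\,\sigma_{lk}^{\lambda_{lk}},\qquad\lambda_{lk}=\frac{g_{lk}-\mu}{\Delta}, \tag{4.2}$$
*form a $(\mu,\Delta)$-density. The left-hand side of (3.1) is at most $-\Delta$ on $K$, and $K\subset D$. Consequently, from almost every point of $K$, the smooth feedback (3.2) keeps the state in $O$ for all time and has upper long run average cost at most $\mu+mL\Delta$.*

*Proof.* The proof is in section 8. ∎

## 5. Convergence of the upper bounds

Call a compact set $C\subset O$ *$\mu$-returning* if from every point of $C$ there starts a pair, on some interval $[0,S]$ with $S>0$, that

- stays in $O$,
- ends in the interior of $C$ relative to $X$, and
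- has average cost less than $\mu$.

Put
$$G^+(K)=\inf\{\mu:\ K\text{ is contained in a $\mu$-returning set}\}.$$

**Theorem 5.1.** *In Cases I and II, with no further assumptions,*
$$G_*\le G_O\le G^+(K)\le G_\Delta(K)\qquad\text{and}\qquad\lim_{\Delta\to0}G_\Delta(K)=G^+(K).$$

**Proposition 5.2.** (i) *In Case I, $G^+(Y)=\lim_{S\to\infty}\sup_{y_0\in Y}G(S,y_0)$. This equals $G_*$ if and only if Assumption 1 is satisfied.*

(ii) *Under Assumption 2, $G^+(K)=G_O$ for every $K$, and $G_O$ is the infimum of the average costs of periodic pairs in $O$.*

**Theorem 5.3.** *Let Assumption 2 be satisfied, let $g$ be Lipschitz in $y$ on $U\times Y_1$, and let $G_*$ be attained by a measure in $W(O)$. Then*
$$G_\Delta(K)-G_*=O\big(1/\log(1/\Delta)\big).$$
*Suppose in addition that there is $\alpha\in(0,1]$ such that, on each compact subset of $O$, any point $y$ can be steered to any point $y'$ within $O$ in time at most $\mathrm{const}\cdot|y-y'|^\alpha$. Then*
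$$G_\Delta(K)-G_*=O(\Delta^{\alpha/2}).$$

*Proof.* All three statements are proved in section 8. ∎

**Remark 5.4.** The equality $G_O=G_*$ holds if an optimal measure is generated by a periodic orbit in $O$. It is not automatic, because the best regimes may be confined to $Y\setminus O$.

Whenever $G^+(K)=G_*$, the results above give a procedure that stops and certifies its own accuracy. Given $\delta>0$:

1. Compute the lower bound $\mu_N$ of Theorem 2.1(ii).
2. Test (4.1) with $\mu=\mu_N+\delta$. If it is infeasible, increase $N$, halve $\Delta$, and return to step 1.
3. Form the feedback (3.2) from (4.2).

The procedure stops because $\mu_N\to G_*$ and $G_\Delta(K)\to G_*$. The resulting feedback is within $\delta+mL\Delta$ of optimal from almost every point of $K$. As with other grid methods, the size of the problem is exponential in $m$: there are $O(\Delta^{-m})$ constraints.

## 6. Feedbacks on the whole domain and realization of measures

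**Theorem 6.1.** *Let Assumption 2 be satisfied and $\mu>G_O$. Then there is a smooth feedback on all of $O$ under which almost every trajectory stays in $O$ for all time and has upper long run average cost at most $\mu$.*

*Proof.* The proof is in section 9. ∎

In Case I, polynomials suffice for the upper bounds, as they do for the lower ones.

**Corollary 6.2.** *In Case I, let $\mu>G^+(Y)$; under Assumption 1 this means $\mu>G_*$. Then there are finitely many controls $u_l$ and polynomials $\rho_l$, positive on $Y$, such that the rational feedback (3.2) has upper long run average cost at most $\mu$ from almost every point of $Y$.*

*Proof.* Choose $\Delta$ and $\mu'$ with $G_\Delta(Y)<\mu'<\mu-mL\Delta$. By Theorem 4.1, inequality (3.1) holds strictly on $Y$ with parameters $(\mu',\Delta)$. It remains strict if we add a small positive constant to each $\rho_l$ and then approximate by polynomials in $C^1$. Multiply these polynomials by a common cutoff that equals one near $Y$ and is supported in the part of $Y_1$ where they are all positive. Theorem 3.1 now applies. ∎

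The next result concerns all long run averages at once. In particular, it applies to problems with averaged constraints, whose solutions need not be extreme points of $W$.

**Theorem 6.3.** *Let Assumption 2 be satisfied and $\gamma\in W(O)$. Suppose that one of the following holds:*

(i) *$\gamma$ is an extreme point of $W$;*

(ii) *$m\ge3$, the fields $f(u,\cdot)$, $u\in U$, are $C^\infty$, and the Lie algebra that they generate has rank $m$ at every point of $O$.*

*Then for every $\delta>0$ there is a smooth relaxed feedback on $O$ under which almost every trajectory stays in $O$ and satisfies*
$$\limsup_{S\to\infty}\operatorname{dist}(\gamma^S,\gamma)\le\delta .$$

*Proof.* The proof is in section 9. ∎

Some restriction on $m$ is needed in (ii). For $m=1$, closed-loop trajectories are monotone, so their limit measures are concentrated at a single state.

## 7. Two examples

**Example 7.1 (the exceptional set cannot be removed).** Let $Y$ be convex and forward invariant. By Brouwer's theorem, the closed-loop field of any continuous feedback vanishes somewhere in $Y$. At that point the average cost is at least the steady state value
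$$G_{ss}=\min\{\bar g(\nu,y):\ \bar f(\nu,y)=0,\ y\in Y\}.$$
For the same reason, an inequality $\bar g+\nabla\psi^Tb\le\mu$ on $Y$ forces $\mu\ge G_{ss}$.

Take $z=y_1+iy_2$ and
$$\dot z=(-1+2i)z+u,\qquad U=[-1,1],\qquad Y=\{|z|\le1\},\qquad g=-|z|^2 .$$
The disc is forward invariant. Trajectories with a common control approach each other exponentially, so Assumption 1 holds. Here $G_{ss}=-1/5$. The periodic response to $u=\cos2t$ is $\frac12e^{2it}+\frac1{2(1-4i)}e^{-2it}$, whence $G_*<-1/4$.

By Corollary 6.2, some rational feedback $u(y)\in[-1,1]$ has upper long run average cost below $-1/4$ from almost every initial state. No continuous feedback does better than $-1/5$ from all initial states.

**Example 7.2 (the dual feedback can fail).** Let $Y$ be the disc of radius $3$ about the origin of $\mathbb R^2$. Put
$$h=\cosh y_1+y_2^2-2,\qquad a=(-\partial_2h,\partial_1h)+h\nabla h,$$
$$f=a(y)+u,\qquad g=|u|^2+h^2 .$$
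Let $U$ be a disc about the origin of radius greater than $\max_Y|a|$, and modify $a$ away from $Y$ to make it globally Lipschitz. Assumption 2 holds with $O=\operatorname{int}Y$.

Along $\dot y=a(y)$ we have $\dot h=h|\nabla h|^2$. Thus $\Gamma=\{h=0\}$ is a hyperbolic repelling cycle. The origin, the only critical point of $h$, is a hyperbolic sink. The cycle with $u=0$ is optimal, and $G_O=G_*=0$.

Since $\psi=0$ is admissible in the dual problem, $\mu_N=0$ for every $N$. Any polynomial dual solution therefore satisfies $g+\nabla\psi^Tf\ge0$ on $U\times Y$. Integration along $\Gamma$ shows that equality holds at $(0,y)$ for $y\in\Gamma$. Minimality in $u$ then gives $\nabla\psi=0$ on $\Gamma$.

A polynomial vanishing on $\Gamma$ is zero. Indeed, its even and odd parts in $y_2$ give polynomial relations between $y_1$ and $\cosh y_1$, which must be trivial. Hence $\nabla\psi\equiv0$.

By [5, Theorem 6.2], whose hypothesis holds because $0\in\operatorname{int}f(U,y)$, the grid dual solutions converge to this solution. So for each $N$ the feedback of [5], which is minus half the gradient of the grid dual solution, tends to zero in $C^1(Y)$ as the grid is refined.

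On fine grids the closed-loop system therefore has a repelling cycle near $\Gamma$ and a sink near the origin. Outside small fixed neighborhoods of these two sets, $|h|$ increases at a positive rate. Every trajectory off the cycle either leaves $Y$ or converges to the sink, where $g$ is close to $1$. The feedback converges to the optimal control on $\Gamma$, but it fails from almost every initial state. Theorems 4.1 and 6.1 give near optimal feedbacks for the same problem.

## 8. Proofs for sections 3, 4, and 5

*Proof of Theorem 3.1.* Let $\Phi_t$ be the flow of $b$ in $D$, let $t^+(y)$ be its maximal forward time of existence, and put $D_t=\{t^+>t\}$. Define the continuous function
$$q(y)=\frac1{\rho(y)}\sum_l\nabla\rho_l(y)^Tf(u_l,y)-mL,\qquad y\in D .$$
We claim that, for every lower semicontinuous $h\ge0$,
$$\int_{D_t}h(\Phi_ty)\exp\Big(\int_0^tq(\Phi_sy)\,ds\Big)\rho(y)\,dy\le\int_Dh\rho\,dy. \tag{8.1}$$

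Suppose first that $f$ has been mollified in $y$, which preserves the constant $L$. Then $b$ is smooth and $\operatorname{div}(\rho b)\ge q\rho$. By Liouville's formula,
$$\frac d{dt}\log\big(\rho(\Phi_ty)\det\Phi_t'(y)\big)=\frac{\operatorname{div}(\rho b)}{\rho}(\Phi_ty)\ge q(\Phi_ty),$$
and (8.1) follows by a change of variables. As the mollification is removed, the functions $b$ and $q$ converge locally uniformly in $D$. The limit field is locally Lipschitz, so the flows converge as well. Fatou's lemma gives (8.1) in general.

Trajectories starting in $X$ remain in $X$. On $D\cap X$, inequality (3.1) gives
$$q(y)\ge\varepsilon^{-1}\big(\bar g(\nu(y),y)-\mu-mL\varepsilon\big)\ge-Q \tag{8.2}$$
for some constant $Q>0$.

We next show that $t^+=\infty$ almost everywhere on $D\cap X$. If $t^+(y)<\infty$, the trajectory converges to a zero of $\rho$. Hence
$$\rho(\Phi_ty)\le\Lambda\,(t^+(y)-t),\qquad \Lambda=M\sup|\nabla\rho|.$$
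Fix $T>1$, and let
$$E=\{y\in D\cap X:\ 1/T\le t^+(y)\le T\},\qquad Z_\eta=\{0<\rho<\eta\}.$$
For $\eta<\Lambda/T$, a trajectory starting in $E$ spends time at least $\eta/\Lambda$ in the open set $Z_\eta$. Apply (8.1) to the indicator of $Z_\eta$, use (8.2), and integrate over $t\in[0,T]$. This gives
$$\frac\eta\Lambda\int_E\rho\,dy\le Te^{QT}\int_{Z_\eta}\rho\,dy\le Te^{QT}\,\eta\,\operatorname{meas}Z_\eta .$$
The bounded sets $Z_\eta$ decrease to the empty set as $\eta\to0$. So $E$ is null for every $T$.

Finally, (8.1) with $h=1$, inequality (8.2), and Chebyshev's inequality give the last assertion of the theorem. The Borel–Cantelli lemma along integer $S$, together with boundedness of $g$, gives (3.3). ∎

**Lemma 8.1.** *If $k$ is inner, then for all $l$, all $\lambda\in\mathbb R$, and all $y\in X$,*
$$\nabla\sigma^\lambda_{lk}(y)^Tf(u_l,y)-\lambda\sigma^\lambda_{lk}(y)\ \ge\ \beta_k(y)-e^{\lambda\tau}\sum_{j\in J(l,k)}\beta_j(y).$$
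*Also, $\sigma^\lambda_{lk}$ is supported within distance $(M+2)\tau$ of $y_k$.*

*Proof.* The statement on the support follows from $r(t)\le\tau$. Put
$$w=\frac{y-y_k-tf_{lk}}{r(t)},\qquad \kappa=\dot r=L(M+1)\tau .$$
The gradient $\beta'(w)$ is a nonpositive multiple of $w$, and it vanishes for $|w|<1$. For $|w|\ge1$,
$$|f(u_l,y)-f_{lk}|\le L(M\tau+\tau|w|)\le\kappa|w|.$$
Therefore
$$\big(\partial_t+f(u_l,y)^T\nabla_y\big)\beta(w)=\frac{1}{r(t)}\,\beta'(w)^T\big(f(u_l,y)-f_{lk}-\kappa w\big)\ge0 .$$
Multiply by $e^{\lambda t}$ and integrate by parts in $t$. We obtain the required inequality with $\beta(w)|_{t=\tau}$ in place of the sum.

If $\beta(w)|_{t=\tau}>0$ at a point $y\in X$, then $y\in O\subset Y$ because $k$ is inner. A node $j$ within $\Delta$ of $y$ belongs to $J(l,k)$ and has $\beta_j(y)=1$. So the sum dominates $\beta(w)|_{t=\tau}$. ∎

*Proof of Theorem 4.1.* The support statement in Lemma 8.1 gives $D\subset Y_1$ and $D\cap X\subset O$. It also gives $g(u_l,y)-\mu\le\Delta\lambda_{lk}$ on the support of $\sigma_{lk}^{\lambda_{lk}}$.

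Multiply the inequality of the lemma by $\gamma_{lk}$, note that $\lambda_{lk}\tau=(g_{lk}-\mu)/\tau$, and sum. By (4.1), the left-hand side of (3.1) is at most $-\Delta\sum_js_j\beta_j(y)$ on $X$. This is nonpositive, and it is at most $-\Delta$ on $K$.

At a zero of $\rho$, all the $\rho_l$ and their gradients vanish. Hence $K\subset D$, and Theorem 3.1 completes the proof. ∎

We use the following theorem of Bárány and Grinberg [2]. If each set in a sequence of subsets of the unit ball of $\mathbb R^p$ contains $0$ in its convex hull, then one can select an element of each set so that all partial sums have norm at most $2p$.

**Lemma 8.2.** *There is a constant $c$, depending only on $m$, $L$, and $M$, with the following property. Let $(\nu(\cdot),y(\cdot))$ be a pair in $Y$ on $[0,S]$ starting at a node $y_{k_0}$. Put*
$$n=\lfloor S/\tau\rfloor,\qquad\eta=c(1+S)e^{LS}\tau .$$
*Then there are indices $l_0,\dots,l_{n-1}$ such that every sequence with $k_{i+1}\in J(l_i,k_i)$ satisfies*
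$$|y_{k_i}-y(i\tau)|\le\eta\quad(0\le i\le n),\qquad|y_{k_n}-y(S)|\le\eta,$$
$$\Big|\tau\sum_{i<n}g_{l_ik_i}-\int_0^S\bar g(\nu(t),y(t))\,dt\Big|\le\eta+3S\omega(\eta).$$

*Proof.* Put $F=(f,g)$, $t_i=i\tau$, and
$$v_i=\frac1\tau\int_{t_i}^{t_{i+1}}\bar F(\nu(t),y(t_i))\,dt\in\operatorname{co}F(U,y(t_i)).$$
Apply the quoted theorem to the sets $(F(U,y(t_i))-v_i)/(4M)$, and replace the selected controls by grid controls. This gives indices $l_i$ with
$$\Big|\sum_{i<p}\big(F(u_{l_i},y(t_i))-v_i\big)\Big|\le8(m+1)M+S,\qquad p\le n. \tag{8.3}$$

The $f$-component of $\tau\sum_{i<p}v_i$ differs from $y(t_p)-y(0)$ by at most $LMS\tau$. Each increment $y_{k_{i+1}}-y_{k_i}$ differs from $\tau f_{l_ik_i}$ by at most $(2R+1)\tau^2$. Thus $e_p=|y_{k_p}-y(t_p)|$ satisfies
$$e_p\le c'(1+S)\tau+L\tau\sum_{i<p}e_i ,$$
with $c'$ depending only on $m$, $L$, and $M$. The discrete Gronwall inequality and $|y(S)-y(t_n)|\le M\tau$ give the estimates for the states.

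Enlarge $c$ so that $\eta\ge(M+2)\tau$. The cost estimate then follows from the $g$-component of (8.3). The term $3S\omega(\eta)$ accounts for freezing $y(t)$ at $t_i$, replacing $y(t_i)$ by $y_{k_i}$, and the correction in the definition of $g_{lk}$. ∎

A *strategy* assigns an index $l_n$ to each finite sequence of nodes $k_0,\dots,k_n$. Such a sequence is a *path* of the strategy if $s_{k_0}=1$ and $k_{i+1}\in J(l_i,k_i)$ for all $i<n$.

**Lemma 8.3.** *Suppose that all nodes on all paths of a strategy are inner and that, for some $\mu'$ and $a_0$, every path satisfies $\sum_{i<n}g_{l_ik_i}\le n\mu'+a_0$. Then*
$$G_\Delta(K)\le\mu'+\tau\log(2n_0).$$

*Proof.* Put $\mu=\mu'+\tau\log(2n_0)$. Give each path the weight
$$\prod_{i<n}e^{(g_{l_ik_i}-\mu)/\tau}\le e^{a_0/\tau}(2n_0)^{-n}.$$
At most $n_0^n$ paths with $n$ steps start at a given node, so the total weight is finite. Let $\gamma_{lk}$ be the total weight of the paths with $k_n=k$ and $l_n=l$. Classifying the paths that end at $j$ by their last step gives (4.1) with equality. ∎

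*Proof of Theorem 5.1.* Let $C\supset K$ be $\mu$-returning. By continuous dependence on initial states and compactness of $C$, there are $d,S_1,S_2>0$ with the following property.

(∗) From every $x\in X$ with $\operatorname{dist}(x,C)<d$ there starts a pair of duration in $[S_1,S_2]$ that keeps distance at least $d$ from $X\setminus O$, ends in $C$, and has average cost less than $\mu$.

Concatenating these pairs gives, from every point of $C$, a pair in a fixed compact subset of $O$ with
$$\int_0^S\bar g\,dt\le\mu S+\mathrm{const}\qquad\forall S>0, \tag{8.4}$$
where the constant does not depend on the initial point. The limit measures of this pair lie in $W(O)$. Hence $G_*\le G_O\le G^+(K)$.

*Upper bound.* Define a strategy in rounds. At the beginning of a round, take the pair provided by (∗) at the current node, and use the indices given by Lemma 8.2.

For small $\tau$ we have $\Delta<d$ and $\eta+(M+2)\tau<d$, with $\eta$ computed for $S_2$. So the first round starts within $d$ of $C$, all nodes visited are inner, and each round ends within $d$ of $C$.

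The mean of the $g_{l_ik_i}$ over a complete round is at most $\mu+o(1)$ as $\tau\to0$, uniformly over rounds. For fixed $\tau$, an incomplete round contributes a bounded amount. Lemma 8.3 gives $\limsup_{\Delta\to0}G_\Delta(K)\le\mu$. Therefore $\limsup_{\Delta\to0}G_\Delta(K)\le G^+(K)$.

*Lower bound.* Suppose that (4.1) is feasible for some $\mu$. The feasible polyhedron lies in the nonnegative orthant, so it has a vertex $\{\gamma_{lk}\}$. Let $P=\{k:\sum_l\gamma_{lk}>0\}$. Then $P$ contains every $j$ with $s_j=1$, and it contains $J(l,k)$ whenever $\gamma_{lk}>0$.

Only the constraints indexed by $P$ involve positive variables. If more than $|P|$ variables were positive, they could be perturbed in two opposite directions without changing those constraints, which is impossible at a vertex. Thus each $k\in P$ has exactly one index $l(k)$ with $\gamma_{l(k)k}>0$. With $V_k=-\Delta\log\gamma_{l(k)k}$, inequality (4.1) gives
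$$V_j+\tau(g_{l(k)k}-\mu)\le V_k,\qquad k\in P,\quad j\in J(l(k),k). \tag{8.5}$$

Let $C$ be the set of points of $X$ within $2\Delta$ of some $y_k$ with $k\in P$. It is compact, and $K\subset C\subset O$. From a point of $C$ within $2\Delta$ of such a $y_k$, apply $u_l$ with $l=l(k)$ for time $\tau$. The deviation $e(t)=|y(t)-y_k-tf_{lk}|$ satisfies
$$e(0)\le2r(0),\qquad\dot e\le L(M\tau+e).$$
Since $2\dot r\ge L(M\tau+2r)$, we get $e(t)\le2r(t)$.

Consequently the trajectory stays within $(M+2)\tau$ of $y_k$. It therefore lies in $O$, and its running cost is at most $g_{lk}$. Its end point is within $\Delta$ of a node $j\in J(l,k)\subset P$, and so lies in the relative interior of $C$.

Repeat this step $n$ times. By (8.5), the total cost is at most $n\tau\mu+\max V-\min V$. Hence $C$ is $\mu''$-returning for every $\mu''>\mu$, which proves $G^+(K)\le G_\Delta(K)$. ∎

**Lemma 8.4.** *Under Assumption 2, for each compact $C\subset O$ there are $T$ and a compact $C'\subset O$ such that any point of $C$ can be steered to any other within $C'$ in time at most $T$.*

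*Proof.* Fix $z\in O$. Let $F_n$ be the set of points that can be steered to $z$ in time at most $n$ within $\{y\in O:\operatorname{dist}(y,\partial O)\ge1/n\}$. These sets are closed, by compactness of relaxed trajectories, and they cover $O$. By Baire's theorem, one of them contains an open ball.

Each point of $C$ can be steered into this ball within $O$, and the same control works for nearby points. A finite cover of $C$ therefore gives uniform steering to $z$. The same argument for the time-reversed system gives uniform steering from $z$. ∎

*Proof of Proposition 5.2.* (i) If $\mu>\sup_{y_0}\liminf_SG(S,y_0)$, then $Y$ is $\mu$-returning. Together with (8.4), this gives
$$G^+(Y)\le\sup_{y_0}\liminf_{S\to\infty}G(S,y_0)\le\liminf_{S\to\infty}\sup_{y_0}G(S,y_0)\le\limsup_{S\to\infty}\sup_{y_0}G(S,y_0)\le G^+(Y).$$
It remains to note that $\liminf_SG(S,y_0)\ge G_*$ for every $y_0$, since limits of occupational measures on growing intervals belong to $W$.

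(ii) Let $\mu>G_O$. Choose $\gamma\in W(O)$ with $\int g\,d\gamma<\mu$, and let $Y'\subset O$ be the projection of its support. Theorem 2.1(i), applied to $Y'$, gives a pair $(\nu_*,y_*)$ in $Y'$ with long run average cost less than $\mu$.

Let $C\subset O$ be a compact neighborhood of $K\cup Y'$. Steering to $y_*(0)$ and then following this pair for a long time shows that $C$ is $\mu$-returning. Thus $G^+(K)\le G_O$.

Steering from $y_*(S)$ back to $y_*(0)$ gives, for large $S$, a periodic pair in $O$ with average cost less than $\mu$. Conversely, every periodic pair in $O$ generates a measure in $W(O)$. ∎

*Proof of Theorem 5.3.* As in the preceding proof, there is a pair $(\nu_*,y_*)$ in a compact set $Y'\subset O$ with long run average cost $G_*$. Let $C\subset O$ be a compact neighborhood of $K\cup Y'$. Take $T\ge1$ and $C'\supset C$ from Lemma 8.4. Fix $S\ge1$ and put
$$\eta=c(1+S+T)e^{L(S+T)}\tau .$$

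In round $p=0,1,\dots$, form a reference pair as follows. It steers the current node to $y_*(pS)$ within $C'$ in time $T_p\le T$, and then follows $(\nu_*,y_*)$ over $[pS,(p+1)S]$. Use the indices that Lemma 8.2 gives for this pair.

If $\eta$ is small, all nodes visited are inner. The next round then starts within $\eta$ of $y_*((p+1)S)$, and hence in $C$. The sum of $\tau(g_{l_ik_i}-G_*)$ over round $p$ is at most
$$\int_{pS}^{(p+1)S}\big(\bar g(\nu_*,y_*)-G_*\big)dt+2M(T_p+\tau)+\eta+3(S+T)\omega(\eta).$$

Each round has at least $S/(2\tau)$ steps. Also, $\int_0^t(\bar g(\nu_*,y_*)-G_*)\,ds\le\tau t+\mathrm{const}$, where the constant may depend on $\tau$. Let $T'$ bound the times $T_p$ for $p\ge1$. Lemma 8.3 gives
$$G_\Delta(K)-G_*\le\mathrm{const}\cdot\Big(\tau+\frac{T'+(S+T)\eta}{S}\Big).$$

For the first estimate take $T'=T$ and $S=\log(1/\tau)/(2L)$, so that $\eta=O(\tau^{1/2}\log(1/\tau))$.

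For the second take $S=1$, so that $\eta=O(\tau)$. For $p\ge1$ we may then steer in time $O(\eta^\alpha)$. These short trajectories stay in $C$ when $\tau$ is small, so $T'=O(\tau^\alpha)=O(\Delta^{\alpha/2})$. ∎

## 9. Proofs for section 6

*Proof of Theorem 6.1.* Let $K$ be a closed ball in $O$. By Theorem 5.1 and Proposition 5.2(ii), there are $\Delta$ and $\mu'$ with $G_\Delta(K)<\mu'<\mu-mL\Delta$. Theorem 4.1 gives a $(\mu',\Delta)$-density for which the left-hand side of (3.1) is at most $-\Delta$ on $K$. We use this slack to make the density positive on all of $O$. Put $\lambda=(M+|\mu'|)/\Delta$.

For $x\in O$, choose a pair of positive duration that steers $x$ to the center of $K$ within $O$. Take a second grid with a small step $\tau'$, and a node $k_0$ of this grid within $\tau'^2$ of $x$. Apply Lemma 8.2 to the pair that has the same control and starts at $y_{k_0}$.

For small $\tau'$ we obtain indices $l_0,\dots,l_{n-1}$, with $n\ge1$, such that every sequence with $k_{i+1}\in J(l_i,k_i)$ consists of inner nodes and has $\beta_{k_n}$ supported in $K$.

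For each $i<n$ and each such sequence $k_0,\dots,k_i$, attach the function $e^{\lambda i\tau'}\sigma^\lambda_{l_ik_i}$ to the control $u_{l_i}$. Denote the resulting finite family by $\{\rho_l^x\}$. Its members are supported in $O$, and $\rho^x=\sum_l\rho^x_l$ is positive at $x$. The inequalities of Lemma 8.1 telescope to
$$\sum_l\big[\nabla\rho_l^x(y)^Tf(u_l,y)-\lambda\rho^x_l(y)\big]\ge-h^x(y),$$
where $h^x\ge0$ is bounded and supported in $K$. By the choice of $\lambda$, the left-hand side of (3.1) for this family, with parameters $(\mu',\Delta)$, is at most $\Delta h^x$.

Countably many of the open sets $\{\rho^{x_i}>0\}$ cover $O$. Add the corresponding families to the original density with positive weights
$$w_i\le2^{-i}\Big(1+\sup h^{x_i}+\sum_l\|\rho_l^{x_i}\|_{C^i}\Big)^{-1},\qquad i\ge1 .$$
Since $\sum_iw_ih^{x_i}\le1$, the result is a $(\mu',\Delta)$-density. It has $D=O$, and Theorem 3.1 applies. ∎

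For Theorem 6.3(ii) we need some terminology. An *arc* is an integral curve in $O$, of positive duration and with nonzero velocity, of a field $\bar f(\nu,\cdot)$ with $\nu$ finitely supported. A *chain* is a finite concatenation of arcs. A chain is *regular* if, with its initial point and controls fixed, its end point depends submersively on the durations of its arcs.

Regularity is an open condition, and a chain containing a regular subchain is regular. By Krener's theorem [10], under the rank condition there are regular chains of arbitrarily small duration starting at any given point of $O$.

**Lemma 9.1.** *Under Assumption 2 and condition (ii) of Theorem 6.3, the occupational measures of simple closed chains are dense in $W(O)$.*

*Proof. Step 1: closed regular chains are dense.* Let $\gamma\in W(O)$, and let $Y'$ be the projection of its support. By the Krein–Milman theorem and Theorem 2.1(i), $\gamma$ is a limit of convex combinations of measures generated by pairs in $Y'$.

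Fix a regular chain $B$ from a point $z'$ to a point $z$. Concatenate long segments of the pairs above, with durations proportional to their weights, and link them by Lemma 8.4. This gives a pair in $O$ from $z$ to $z'$, of arbitrarily large duration, whose occupational measure is close to $\gamma$.

Approximate its control by a piecewise constant one with finitely supported values. At every point of $O$ some $f(u,\cdot)$ is nonzero, so successive small changes of these values make all velocities nonzero. We obtain a chain from $z$ to a point near $z'$. By the implicit function theorem, $B$ with slightly changed durations closes it up.

*Step 2: insertion of short regular chains.* Traverse this closed chain twice, which does not change its occupational measure. Subdivide it into arcs $A_1,\dots,A_n$, $n\ge4$, of duration less than $1/(4L)$. On any arc of such duration,
$$|y(t)-y(s)|\ge\tfrac12|\dot y(0)|\,|t-s|, \tag{9.1}$$
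because $|\ddot y|\le L|\dot y|$.

Whichever vertex is taken as the initial point, one of the two copies of $B$ remains uncut. Hence the end point depends submersively on the durations of the $A_i$. This property persists under small perturbations and under insertion of sufficiently short chains.

Now insert, one at a time, a very short regular chain $B_i$ after each $A_i$. At each insertion keep the initial point of $B_i$ fixed, and restore closure by a small change of the durations of the $A_j$. Choose $B_i$ so short that the chains inserted earlier remain regular. We obtain a closed chain $A_1B_1\cdots A_nB_n$, with indices taken cyclically, whose occupational measure is as close as we wish to that of Step 1.

By (9.1), if the inserted chains are short enough, then:

- $B_i$ and $B_{i+1}$ are disjoint;
- $B_i$ meets $A_i$ only in a short terminal piece of $A_i$;
- $B_i$ meets $A_{i+1}$ only in a short initial piece of $A_{i+1}$.

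These properties survive small perturbations.

*Step 3: general position.* The nearby closed chains with the same controls, described by their initial points and durations, form a smooth manifold $\mathcal M$ by regularity. Let $a$ and $a'$ be two arcs such that each of the two portions of the chain between them contains a whole $B_i$. Consider the map
$$(\text{chain},s,s')\longmapsto y_a(s)-y_{a'}(s')\in\mathbb R^m,$$
where the chain ranges over $\mathcal M$ and $s,s'$ parametrize the two arcs.

This map is a submersion. Indeed, keep $a$ fixed. Varying the durations in a $B_i$ that lies after $a$ and before $a'$ moves $y_{a'}(s')$ in any direction. Varying those in a $B_j$ that lies after $a'$ and before $a$ restores closure without moving either point.

The zero set of the map has dimension $\dim\mathcal M+2-m<\dim\mathcal M$. Its projection to $\mathcal M$ is therefore null. After an arbitrarily small perturbation, all such pairs of arcs are disjoint. In view of Step 2, the only remaining self-intersections are within a $B_i$, or between $B_i$ and the short adjacent pieces of $A_i$ and $A_{i+1}$.

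*Step 4: erasure of loops.* In each window formed by $B_i$ and these two pieces, follow the first arc up to its first point lying on a later arc of the window. Continue from that point along the last arc containing it, and repeat. The procedure ends after finitely many steps.

The result is a simple closed chain. The erased time is at most the total duration of the windows, which is arbitrarily small. ∎

*Proof of Theorem 6.3.* (i) By Choquet's lemma [3], the open slices containing an extreme point of a compact convex set form a base of its neighborhoods in that set. Hence there are a continuous function $\tilde g$ and a number $\mu>\int\tilde g\,d\gamma$ such that every $\gamma'\in W$ with $\int\tilde g\,d\gamma'\le\mu$ is within $\delta$ of $\gamma$.

Extend $\tilde g$ continuously to $U\times\mathbb R^m$ and apply Theorem 6.1 to this cost. For almost every trajectory, every limit point $\gamma'$ of $\gamma^S$ belongs to $W$ and satisfies $\int\tilde g\,d\gamma'\le\mu$. This proves (i).

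(ii) By Lemma 9.1, we may assume that $\gamma$ is generated by a simple closed chain. Adjoin its finitely many relaxed control values to $U$ as new ordinary controls. The enlarged system has the same relaxed trajectories, so it satisfies Assumption 2. Let $W'$ be its set of feasible measures, and let $\gamma'\in W'$ be the measure generated by the chain.

We claim that $\gamma'$ is extreme in $W'$. If $\gamma'=(\gamma_1+\gamma_2)/2$ with $\gamma_1,\gamma_2\in W'$, then $\gamma_1$ has a bounded density $h(t)$ with respect to $\gamma'$, and
$$\oint h(t)\,\frac d{dt}\phi(y(t))\,dt=0\qquad\forall\phi\in C^1 .$$
The chain is simple and has nonzero velocity. Test functions supported near an interior point of an arc therefore show that $h$ is constant on each arc. Test functions supported near a vertex show that adjacent constants agree. Thus $\gamma_1=\gamma'$, which proves the claim.

Apply part (i) to the enlarged system and $\gamma'$. Replacing each new control by the finitely supported measure that it represents maps $W'$ continuously into $W$ and sends $\gamma'$ to $\gamma$. It also turns a smooth feedback of the enlarged system into a smooth feedback of (2.1) with the same trajectories. This proves (ii). ∎
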